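\documentclass[preprint,10pt]{elsarticle}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\xc}{\mathop{\mathrm{xc}}}
\newcommand{\TSP}{{\mathrm{TSP}}}
\newcommand{\HH}{{\mathcal{H}}}
\newcommand{\KK}{{\mathcal{K}}}
\newcommand{\FF}{{\mathcal{F}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\journal{arXiv}

\begin{document}
\begin{frontmatter}
\title{Superexponential Bounds on the H-Free Extension Complexity of the TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The TSP polytope of $K_n$ has extension complexity $2^{\Theta(n)}$. Lower bounds of the same order are known for the polyhedra left when its subtour, $2$-matching or simple comb inequalities are deleted. We ask whether such a deletion can \emph{increase} the extension complexity, and show that it does in each of these cases, to $2^{\Omega(n\log n)}$. Deleting the nonnegativity inequalities, alone or together with any of these classes, raises it to $2^{\Omega(n^2)}$. No deletion can give more than $2^{O(n^2\log n)}$. The proofs use a family of facets that comes from patching two cycles into a tour, and that can simulate constraint systems with quadratically many variables.
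\end{abstract}
\end{frontmatter}

\section{Introduction}

The extension complexity of a polyhedron is the least number of inequalities that describe it when extra variables are allowed. For the traveling salesman polytope $\TSP_n$ it is known up to a constant in the exponent. Fiorini et al.\ \cite{FMPTW} gave the first superpolynomial lower bound, Rothvo{\ss} \cite{Rothvoss} raised it to $2^{\Omega(n)}$, and the Held--Karp dynamic program yields a formulation of size $2^{O(n)}$ (see \cite{FP}).

Cutting plane algorithms leave some inequalities to a separation routine. To model this, Avis and Tiwary \cite{AT15} defined the $\HH$-free extension complexity of a polytope: delete the facet-defining inequalities that belong to a class $\HH$, and take the extension complexity of what remains. For $\TSP_n$ they proved a lower bound of $2^{\Omega(n)}$ when $\HH$ consists of the subtour and nonnegativity inequalities. In \cite{AT17} they obtained the same bound when $\HH$ consists of the $2$-matching inequalities or of the simple comb inequalities.

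These results say that the deletions do not make the polytope much easier. Can they make it harder? This does not seem to have been asked. It cannot be decided from slacks between inequalities and tours, since every matrix of such slacks has nonnegative rank $2^{O(n)}$. One has to use the new points that a deletion admits. These points must satisfy all the remaining facets of $\TSP_n$, most of which are unknown.

We show that all three deletions make the extension complexity superexponential. If $\HH$ contains the nonnegativity inequalities, then the $\HH$-free extension complexity of $\TSP_n$ is $2^{\Omega(n^2)}$ (Theorem~\ref{thm:nonneg}). This is optimal up to a factor $\log n$ in the exponent. If $\HH$ contains the subtour inequalities or the $2$-matching inequalities, then it is $2^{\Omega(n\log n)}$ (Theorem~\ref{thm:local}). In both statements $\HH$ is otherwise arbitrary, as long as it deletes at most $2^{\varepsilon n^2}$ facets for a certain constant $\varepsilon>0$. For comparison, there are only $2^{O(n\log n)}$ comb inequalities.

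Apart from \cite{AT15,AT17}, the closest earlier work is that of Angulo et al.\ \cite{AADK} on the polar operation of forbidding vertices. They build polytopes whose extension complexity grows exponentially when one vertex is removed. We use their observation that each forbidden vertex imposes a disjunction on the remaining ones. A related theme is that the vertices of an unbounded polyhedron can be much harder to handle than the polyhedron itself \cite{KBBEG,BEGT}. In those papers the polyhedron is designed for the purpose, whereas here both the polytope and the deleted inequalities are prescribed. Our reductions start from the recent lower bounds of Pelleriti and Pokutta \cite{PP}, which remove a logarithmic loss from the bound of G\"o\"os, Jain and Watson \cite{GJW} for stable set polytopes.

Section~\ref{sec:def} defines the inequalities, graphs and constraint systems that we use. Section~\ref{sec:mot} explains the idea in its simplest form. In Section~\ref{sec:tools} we determine the form of every inequality that is tight on a certain set of tours, and deduce the main lemma. Section~\ref{sec:app} contains the two theorems and their corollaries.

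\section{Definitions}\label{sec:def}

For a polyhedron $Q$, let $\xc(Q)$ be the least number of inequalities in a linear system whose solution set projects onto $Q$. This number does not increase on passing to a face or a projection.

The polytope $\TSP_n$ is the convex hull of the incidence vectors of the tours of $K_n$. Its affine hull is given by the degree equations $x(\delta(v))=2$. We identify edge sets with their incidence vectors. We write an inequality as $g\geqslant0$, where $g$ is an affine function on the affine hull, and call two inequalities \emph{equivalent} if their functions are positive multiples of each other. We call $g$ a \emph{facet} if $g\geqslant 0$ is facet-defining.

Let $\HH$ be a set of valid inequalities. A facet is \emph{deleted} if it is equivalent to a member of $\HH$, and \emph{survives} otherwise. Let $Q_\HH$ be the set of points of the affine hull at which all surviving facets are nonnegative. The \emph{$\HH$-free extension complexity} of $\TSP_n$ is $\xc(Q_\HH)$. If $g$ survives and $h\in\HH$ is not identically zero, then
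\begin{equation}\label{eq:disj}
\text{some tour $T$ has } g(T)=0<h(T),
\end{equation}
since otherwise $h$ would define the same facet as $g$.

\subsection{Subtour and comb inequalities}

The \emph{nonnegativity} inequalities are $x_e\geqslant0$, and the \emph{subtour} inequalities are $x(\delta(S))\geqslant2$. A \emph{comb} has a handle $H$ and an odd number $k\geqslant3$ of disjoint teeth $T_j$, each meeting both $H$ and its complement. Its inequality is $x(\delta(H))+\sum_j x(\delta(T_j))\geqslant 3k+1$. It is \emph{simple} if each tooth has exactly one vertex inside $H$ or exactly one outside. It is a \emph{$2$-matching} inequality if each tooth has two vertices.

We only need the smallest members of these classes. On six vertices $I=\{p,q,r,p',q',r'\}$ define an edge set $F$ and a function $f$ in one of two ways:
\begin{align*}
F&=\{pq\}, & f(x)&=1-x(F);\\
F&=\{pq,qr,rp,pp',qq',rr'\}, & f(x)&=4-x(F).
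\end{align*}
By the degree equations, the first is the subtour inequality of $\{p,q\}$. We call it an \emph{upper bound}. The second is the $2$-matching inequality with teeth $pp',qq',rr'$ and handle $\{p,q,r\}$, or equally the complement of this handle. We call it a \emph{net inequality}. A Hamiltonian path on $I$ is \emph{tight} if $f$ vanishes on it. In both cases the following hold.

\begin{enumerate}
\item[\textbf{(L1):}] Every vertex of $I$ is an end of a tight path, and every tight path has an edge outside $F$.
\item[\textbf{(L2):}] Edge weights on $I$ that give all tight paths the same weight have the form $\alpha-\lambda\chi^F$, where $\chi^F$ is the incidence vector of $F$.
\item[\textbf{(L3):}] The path $(p,p',q',r',r,q)$ has $f=1$. Every path of $K_n$ with ends $p,q$ and more than one edge has $f\geqslant1$.
\end{enumerate}

For (L1), use the path $(r,r',p',p,q,q')$ and symmetry in the second case; the first case is clear. For (L2), add a seventh vertex to identify the Hamiltonian path polytope on $I$ with $\TSP_7$ \cite{QW}. The only equation of the path polytope fixes the number of edges, and $f$ defines a facet by \cite{GP}. For (L3) in the second case, the degrees of $p,q,r$ sum to at most four. Hence at most three edges of $F$ are used, whether or not one of them is a triangle edge.

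\subsection{Rings over a graph}

Let $U$ be a graph, whose vertices we call \emph{terminals}. A \emph{ring} over $U$ is a graph whose vertices are grouped into a cyclic sequence of \emph{blocks}, as follows.
\begin{itemize}
\item Each terminal is a block. The block before it is a single vertex, called its \emph{hub}. Hubs are at least eight positions apart.
\item The block after a terminal may be a \emph{bead}. A bead is a clique on two \emph{gates} and six \emph{inner} vertices. All other blocks are single vertices.
\item Consecutive blocks are joined by one edge, called a \emph{link}. The two links of a bead meet its two gates.
\item Two hubs are joined by a \emph{chord} if their terminals are adjacent in $U$.
\end{itemize}
The inner set $I_i$ of the $i$-th bead carries a copy $f_i$ of $f$, with edge set $F_i$ and distinguished vertices $p_i,q_i$. For a vertex $u$ outside the beads, $u^-$ and $u^+$ are the vertices linked to it before and after. A vertex is \emph{spare} if it is at least eight positions from every hub.

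Two vertices are \emph{related}, written $u\sim u'$, if they lie in consecutive blocks, or in the same bead, or if $\{u,u'\}$ is $\{h^+,h'^+\}$ or $\{h^-,h'^-\}$ for a chord $hh'$. Thus two terminals are related exactly when they are adjacent in $U$. If $U$ has bounded degree, then every vertex is related to a bounded number of others.

\subsection{Product systems}

A \emph{product system} $\Sigma$ over a graph $W$ has a variable $z_s\in[0,1]$ for each $s$ in some set $S\subseteq V(W)\times V(W)$. Its constraints have the form
\[
z_s+z_{s'}\leqslant1\qquad\text{or}\qquad z_s+z_{s'}=1,
\]
where $s\neq s'$, and in each coordinate $s$ and $s'$ are equal or adjacent in $W$. Each pair carries at most one constraint. In addition some vertices of $W$ may be \emph{marked}. For each marked $a$, a solution must have $z_{(a,b)}=1$ for some $(a,b)\in S$. We write $P(\Sigma)$ for the convex hull of the $0/1$ solutions.

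\section{Motivation}\label{sec:mot}

Split the vertices of $K_n$ into sets $V_1,V_2$ of size at least two, carrying graphs $G_1,G_2$. We call an edge $(u,v)\in V_1\times V_2$ a \emph{cell}. An edge of $K_n$ inside $V_1$ or $V_2$ that belongs to neither graph is a \emph{non-edge}. Let $\nu(x)$ be the sum of $x$ over the non-edges.

\begin{proposition}\label{prop:mot}
Give each cell a weight $c_e\geqslant1$. The inequality $2\nu(x)+\sum_e c_ex_e\geqslant4$ is valid for $\TSP_n$ if and only if $c_{(u,v)}+c_{(u',v')}\geqslant4$ whenever $u,u'$ are the ends of a Hamiltonian path of $G_1$ and $v,v'$ are the ends of a Hamiltonian path of $G_2$.
\end{proposition}
\begin{proof}
A tour has a positive even number of cells. It satisfies the inequality if it has at least four cells or at least one non-edge. The other tours consist of a Hamiltonian path of each graph and two cells.
\end{proof}

So the admissible vectors $(c-1)/2$ form the fractional vertex cover polyhedron of a graph whose vertices are the cells. There can be quadratically many cells, but this polyhedron is easy to describe. Its extreme rays correspond to nonnegativity inequalities. Deleting them leaves the convex hull of its vertices, which can be as hard as a stable set polytope.

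Two things are needed to turn this into a proof. We must control which pairs are ends of Hamiltonian paths, and rings allow this. We must also isolate these inequalities from all other facets of $\TSP_n$. For this we find a set of tours on which only inequalities of the above form, plus multiples of the $f_i$, are tight.

\section{Main Tools}\label{sec:tools}

\subsection{Slack matrices}

We begin with the known results on nonnegative rank that we use.

\begin{proposition}[\cite{Yannakakis}]\label{prop:yan}
The extension complexity of a polytope of positive dimension is the nonnegative rank of its slack matrix. If $g_i$ are affine functions nonnegative on a polyhedron $Q$, and $x_j\in Q$, then the matrix $(g_i(x_j))$ has nonnegative rank at most $\xc(Q)+1$.
\end{proposition}

A set of binary strings is \emph{$t$-wise uniform} if a random member is uniformly distributed on any $t$ coordinates. Let $d_H$ denote Hamming distance.

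\begin{proposition}[{\cite[Main Theorems 1 and 4, Example 1.2]{PP}}]\label{prop:pp}
There are absolute constants $c_1,c_2>0$ and $\Delta_0$ for which the following hold.
\begin{enumerate}[(a)]
\item Let $L,L'\subseteq\{0,1\}^M$ be $2d$-wise uniform, with $d\geqslant1$. Let $0<\eta\leqslant1$, and suppose that $d_H(y,y')\geqslant\eta M$ for all $y\in L$, $y'\in L'$. Then the matrix $(d_H(y,y')-\eta M)$ has nonnegative rank at least $\eta\exp(c_1d\eta^{3/2})/c_2$.
\item For every large $N$, some graph with $N$ vertices and maximum degree at most $\Delta_0$ has a stable set polytope of extension complexity $2^{\Omega(N)}$.
\end{enumerate}
\end{proposition}

Let $\KK$ be the cone generated by the surviving facets and the constant function $1$. The next lemma lets us work with $\KK$ in place of $Q_\HH$.

\begin{lemma}\label{lem:polar}
Let $\FF$ be a face of $\KK$ with $1\notin\FF$, and let $P$ be a polytope. If a linear map $\pi$ sends $\FF$ onto the cone generated by $\{1\}\times P$, then $\xc(Q_\HH)\geqslant\xc(P)-1$.
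\end{lemma}
\begin{proof}
For each vertex $y$ of $P$ choose $g_y\in\FF$ with $\pi(g_y)=(1,y)$. Each $g_y$ is nonnegative on $Q_\HH$. Let $\theta$ be a linear functional that vanishes on $\FF$ and is positive on the generators of $\KK$ outside $\FF$.

Let $a^\intercal y\leqslant b$ define a facet of $P$. The functional $\psi(g)=(b,-a)^\intercal\pi(g)$ is nonnegative on $\FF$. For large $M$, the functional $\psi+M\theta$ is nonnegative on $\KK$ and has a value $\gamma>0$ at $1$. It therefore has the form $g\mapsto\gamma g(x)$ for a point $x$ of the affine hull, and $x\in Q_\HH$. Now $\gamma g_y(x)=b-a^\intercal y$ for all $y$. Proposition~\ref{prop:yan} gives the claim.
\end{proof}

\subsection{Paths in a ring}

Fix a ring. In this subsection a \emph{path} is a Hamiltonian path of the complete graph on its vertices. A path is \emph{free} if it uses only edges of the ring. A path is \emph{good} if all $f_i$ vanish on it, and it either is free or has exactly one non-edge and unrelated ends. Write $u\approx u'$ if $u,u'$ are the ends of a good free path.

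\begin{lemma}\label{lem:ring}
Every ring has the following properties.
\begin{enumerate}[(i)]
\item The ends of a free path are related.
\item A free path that does not have both ends in $I_i$ can be rerouted inside the $i$-th bead, keeping its ends, so that $f_i$ vanishes on it.
\item If $u\sim u'$ and neither lies in a bead, then $u\approx u'$. If $u$ is an inner vertex of a bead, then $u\approx u'$ whenever $u'$ is a gate of that bead or one of the two adjacent blocks. The graph of $\approx$ is connected.
\item Any two distinct unrelated vertices are the ends of a good path. Every non-edge lies on a good path.
\item If edge weights give all good free paths the same weight, then on the edges of the ring they have the form $\alpha-\sum_i\lambda_i\chi^{F_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A block other than a hub can be left only by its two links. By parity, the path uses one of them if the block contains exactly one end, and both otherwise. Since hubs are not consecutive, at most two links are unused. A chord can be used only if both its hubs miss a link.

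If at most one link is unused, then no chord is used. The ends then lie in one bead, or on the two sides of the unused link. If two links are unused, each joins a hub to a block containing an end. These hubs are not ends, so they are distinct and the path uses a chord between them. The two unused links lie on the same side of their hubs, since otherwise the path would be disconnected.

(ii) Let $a,b$ be the gates, and let $R$ stand for a tight path on $I_i$. By (L1) we may prescribe one end of $R$. If the path covers the bead in one piece from $a$ to $b$, use $(a,R,b)$. If it covers the bead in one piece from $a$ to an inner vertex, use $(a,b,R)$. Up to symmetry, the remaining case is that the ends are $a$ and an inner vertex. Then keep $a$ and use $(b,R)$.

For the other parts, define a \emph{round} to be a Hamiltonian cycle that uses every link and crosses every bead as $(a,R,b)$.

(iii) For consecutive vertices outside the beads, delete their link from a round. For $h^+,h'^+$, delete $hh^+$ and $h'h'^+$ and add the chord $hh'$. The pair $h^-,h'^-$ is symmetric. For an inner vertex and a gate, take a round in which they are adjacent and delete that edge. For an inner vertex $u$ and an adjacent block, start at that block, go around the ring away from the bead, and finish with $(a,b,R)$ ending at $u$. These pairs connect all vertices.

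(iv) Let $u,u'$ be distinct and unrelated. By (L1), some round enters $u$ and $u'$ by edges $yu$ and $y'u'$ that lie inside no $I_i$. Replace these two edges by $yy'$. We obtain a path with ends $u,u'$ on which all $f_i$ vanish. By (i), $yy'$ is a non-edge.

Now let $yy'$ be any non-edge. Choose a direction around the ring, and a round that leaves $y$ and $y'$ in this direction by edges inside no $I_i$. Replace these edges by $yy'$. The ends of the resulting path are the successors of $y$ and $y'$. We claim that they are unrelated for one of the two directions.

Suppose first that $y,y'$ are at least three positions apart. Then the ends are at least two apart, and can be related only through a chord. That chord is not $yy'$. So the forward direction fails only if $y,y'$ both lie two positions before a hub. The backward direction fails only if both lie two positions after a hub. These cases exclude each other.

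Suppose next that $y,y'$ are at most two positions apart. One of them, say $y$, lies outside the beads. Choose the direction in which $y$ moves away from $y'$. Since $yy'$ is not a link, the ends are two or three positions apart, and so they are unrelated.

(v) Deleting from a round any edge outside $\bigcup_iF_i$ leaves a good free path. All rounds contain the links. Hence all edges outside $\bigcup_i F_i$ that lie on rounds have one weight $\alpha$, and all rounds have equal weight. It follows that the tight paths on each $I_i$ have equal weight. By (L2) and (L1), the weights inside $I_i$ are $\alpha-\lambda_i\chi^{F_i}$. Every edge from a gate to an inner vertex lies on a round. Finally, each chord and each edge between two gates lies on one of the paths in (iii), all of whose other edges have already been treated. So it too has weight $\alpha$.
\end{proof}

\subsection{Inequalities from two rings}

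From now on $G_1,G_2$ are rings over graphs of bounded degree, and their vertex sets $V_1,V_2$ partition the vertices of $K_n$. We assume that $G_2$ has no beads, that each ring has at least $n/4$ consecutive spare vertices, and that $n$ is large in terms of the degree bound.

Cells $(u,v)$ and $(u',v')$ \emph{conflict} if $u\sim u'$ and $v\sim v'$. They are \emph{paired} if $u\approx u'$ and $v\approx v'$. By Lemma~\ref{lem:ring}, paired cells conflict, and the converse holds if there are no beads. No cell conflicts with itself.

A set $X$ of cells is \emph{rich} if it has the following property. Let $A,A'$ be sets of vertices of one ring, with $|A|+|A'|\leqslant3$ and no vertex of $A$ related to a vertex of $A'$. Then for at least $\sqrt n$ spare vertices $v$ of the other ring, $X$ contains all cells between $A$ and $v$ and all cells between $A'$ and $v^+$.

\begin{lemma}\label{lem:rich}
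There is a rich conflict-free set of cells, each of which has a spare end.
\end{lemma}
\begin{proof}
Sample each cell with a spare end independently with probability $1/2$. Keep the sampled cells that conflict with no sampled cell.

Fix $A,A'$ and a vertex $v$ such that $v,v^+$ are spare. The required cells do not conflict with one another, and each conflicts with a bounded number of cells. So all of them are kept with probability at least some positive constant. This event depends only on the cells at $v^-,v,v^+,v^{++}$. Thus there are $\Omega(n)$ choices of $v$ with independent events. By the Chernoff bound, fewer than $\sqrt n$ of them succeed with probability $2^{-\Omega(n)}$. There are only $O(n^3)$ pairs $A,A'$.
\end{proof}

Fix any rich conflict-free set $X$. Let $\Phi$ be the set of tours on which all $f_i$ vanish and that have one of the following forms.
\begin{enumerate}
\item[\textbf{(T1):}] A good free path in each ring and two cells, one of which is in $X$.
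\item[\textbf{(T2):}] A good path in each ring, exactly one of them free, and two cells of $X$.
\item[\textbf{(T3):}] Four cells of $X$, and otherwise only edges of the rings.
\end{enumerate}

\begin{lemma}\label{lem:form}
Every affine function $g$ that vanishes on $\Phi$ can be written, on the affine hull of $\TSP_n$, as
\begin{equation}\label{eq:form}
g(x)=\mu\,(2\nu(x)-4)+\sum_{\text{cells }e}c_ex_e+\sum_i\lambda_if_i(x),
\qquad c_e=\mu\text{ for all }e\in X.
\end{equation}
Moreover there are tours $T_0,T_e,T_i$, independent of $g$, with
\[
g(T_0)=2\mu,\qquad g(T_e)=c_e-\mu,\qquad g(T_i)=\lambda_i .
\]
\end{lemma}
\begin{proof}
Write $g(x)=w^\intercal x-\beta$. We may change $w$ and $\beta$ by adding degree equations.

\emph{The cells of $X$.} Suppose that $X$ contains the four cells between $u,\bar u\in V_1$ and $v,\bar v\in V_2$. By richness there is a vertex $u'$, distinct from and unrelated to $u$ and $\bar u$, with $(u',v^+),(u',\bar v^+)\in X$. Take good paths $R,\bar R$ from $u'$ to $u$ and to $\bar u$. Each forms a tour of type (T2) with a fixed free path from $v$ to $v^+$. Hence
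\[
w(u,v)-w(\bar u,v)=w(\bar R)-w(R).
\]
The same holds for $\bar v$. So this difference depends only on $u$ and $\bar u$. Any three vertices of $V_1$ have a common neighbour in $X$. Therefore the difference is defined for all pairs and has the form $\phi(u)-\phi(\bar u)$. It follows that, on $X$, the number $w(u,v)-\phi(u)$ depends only on $v$. After adding degree equations we may assume that $w=0$ on $X$.

\emph{The edges of the rings.} Take two good free paths in one ring with a common end $u'$, and with other ends $u,\bar u$, possibly equal. Choose a spare vertex $v$ of the other ring that is joined by $X$ to both $u$ and $\bar u$. Complete both paths to tours of type (T1), using the same good free path from $v$ to $v^+$ and the cell between $v^+$ and $u'$. This shows that the two paths have equal weight.

Since the graph of $\approx$ is connected, all good free paths in a ring have equal weight. Apply Lemma~\ref{lem:ring}(v) to each ring, and subtract $\alpha/2$ times the degree equation at each of its vertices. We obtain $g(x)=\sum_i\lambda_if_i(x)+w'^\intercal x-\beta'$, where $w'$ vanishes on both rings and has a constant value $\mu$ on $X$.

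\emph{The constant term.} Choose spare vertices $u_1,u_2\in V_1$ that are far apart. By richness there are distinct spare $v_1,v_2\in V_2$ with
\[
(u_1,v_1),\ (u_2,v_1^+),\ (u_2^+,v_2),\ (u_1^+,v_2^+)\in X .
\]
Take a round in each ring, delete the links after $u_1,u_2,v_1,v_2$, and add these four cells. The result is the tour
\[
(u_1^+,\ldots,u_2,\ v_1^+,\ldots,v_2,\ u_2^+,\ldots,u_1,\ v_1,\ldots,v_2^+),
\]
whose last segment runs backwards. It has type (T3), so $\beta'=4\mu$.

\emph{The non-edges.} Each non-edge lies on a good path. By richness this path extends to a tour of type (T2). So the non-edge has weight $2\mu$, which proves (\ref{eq:form}).

\emph{The tours.} For $T_0$, choose two cells of $X$ whose ends are distinct and unrelated in both rings, and join them by good paths. For $T_e$ with $e=(u,v)$, choose $u'\neq u$ unrelated to $u$ with $(u',v^+)\in X$. Join the two cells by a good path in $V_1$ and a free path in $V_2$. For $T_i$, take a tour of type (T2) whose path in $V_1$ is a round minus a link. Replace its tight path on $I_i$ by the path in (L3).
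\end{proof}

In particular $\mu,c_e,\lambda_i$ are linear functions of $g$. For paired cells $e,e'$, fix a tour $T_{ee'}$ made of these cells and two good free paths. Then $g(T_{ee'})=c_e+c_{e'}-4\mu$. So if $g\geqslant 0$ is valid and $g$ vanishes on $\Phi$, then
\begin{equation}\label{eq:valid}
c_e\geqslant\mu\geqslant0,\qquad\lambda_i\geqslant0,\qquad c_e+c_{e'}\geqslant4\mu\ \text{ for paired }e,e'.
\end{equation}

\begin{lemma}\label{lem:facet}
Let $Z\supseteq X$ be a maximal set of cells no two of which are paired. Suppose that for each bead $i$ there is a vertex $v$ with $(p_i,v),(q_i,v^+)\in Z$. Define $g_Z$ by (\ref{eq:form}) with $\mu=1$, all $\lambda_i=2$, and $c_e=1$ for $e\in Z$ and $c_e=3$ otherwise. Then $g_Z$ is a facet that vanishes on $\Phi$.
\end{lemma}
\begin{proof}
We have $g_Z(T)\geqslant0$ if the tour $T$ has at least four cells, or a non-edge, or $f_i(T)\geqslant1$ for some $i$. Every other tour has two paired cells, and one of them has weight $3$. So the inequality is valid. It is tight on each of the types (T1)--(T3), and $g_Z(T_0)=2$.

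Let $g$ vanish on all tours on which $g_Z$ vanishes. Then $g$ has the form (\ref{eq:form}). For $e\in Z$, the tour $T_e$ gives $c_e=\mu$. Any other cell $e$ is paired with some $e'\in Z$, and $T_{ee'}$ gives $c_e=3\mu$.

For bead $i$, delete the middle edge of the path in (L3) and attach the two new ends to the gates. Continue around the ring as in a round. This gives a free path from $p_i$ to $q_i$ with $f_i=1$ and all other $f_j=0$. With the cells $(p_i,v),(q_i,v^+)$ and a free path in $V_2$, it forms a tour on which $g_Z$ vanishes. Hence $\lambda_i=2\mu$. So $g=\mu g_Z$, and $g_Z$ is a facet.
\end{proof}

\subsection{Simulating a product system}

We can now prove the main lemma.

\begin{lemma}\label{lem:main}
For every $\Delta$ there is a constant $\kappa$ with the following property. Let $\Sigma$ be a product system over a graph $W$ with $m$ vertices and maximum degree at most $\Delta$. Let $n\geqslant\kappa m$, and let $\HH$ delete fewer than $2^{m^2}$ facets of $\TSP_n$. Suppose that one of the following holds.
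\begin{enumerate}[(a)]
\item No vertex is marked, and $\HH$ contains all nonnegativity inequalities.
\item Every solution of $\Sigma$ is integral, and $\HH$ contains all upper bounds or all net inequalities.
\end{enumerate}
Then $\xc(Q_\HH)\geqslant\xc(P(\Sigma))-1$.
\end{lemma}
\begin{proof}
Add $m$ isolated unmarked vertices to $W$. For each ordered pair of them, add an unconstrained \emph{dummy} variable. Every $0/1$ solution of $\Sigma$ now has $2^{m^2}$ extensions to the dummy variables. Let $S$ index all variables, including these.

\emph{The rings.} We define a graph $U$ with five kinds of terminals, indicated by subscripts. For each vertex $a$ of $W$ take a triangle $a_0a_1a_2$. For each ordered pair $(a,a')$ of equal or adjacent vertices, join $a_0$ to $a'_0$ through two new terminals, in the order $a_0,(a,a')_3,(a,a')_4,a'_0$. The graph $U$ has $O(m)$ vertices and bounded degree. Terminals of the same kind are never adjacent. Each terminal of a kind other than $0$ has exactly two neighbours, and they are of different kinds.

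Let $G_1,G_2$ be rings over two copies of $U$. In case (a) there are no beads. In case (b), put a bead after $a_0$ in $G_1$ for each marked $a$, and let the $f_i$ be of a type contained in $\HH$. If $\kappa$ is large, we can pad the rings with spare vertices to meet the assumptions of the previous subsection.

\emph{The cells of the system.} For $s=(a,b)\in S$, take the cells $s_j=(a_j,b_j)$ for $j=0,1,2$. For a constraint between $s=(a,b)$ and $s'=(a',b')$, ordered arbitrarily, take the cells $(s,s')_j=((a,a')_j,(b,b')_j)$ for $j=3,4$. Let $D$ be the set of these cells. Both ends of each have the same kind. Hence the conflicts within $D$ are exactly the edges of the triangles $s_0s_1s_2$ and of the paths
\begin{equation}\label{eq:path}
s_0,\ (s,s')_3,\ (s,s')_4,\ s'_0 .
\end{equation}
By Lemma~\ref{lem:ring}(iii), conflicting cells of $D$ are paired. We call the following pairs \emph{rigid}: each pair $s_0s_1$, the two outer pairs of each path (\ref{eq:path}), and the middle pair when the constraint is an equation.

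Let $D^+$ consist of $D$ and the cells $(u,b_0),(u,b_0^+)$, where $(a,b)\in S$, $a$ is marked, and $u$ lies in the bead after $a_0$.

\emph{The set $X$.} In case (a), the vertices related to $a_2$ are $a_0,a_1,a_2^-,a_2^+$. Assign to them the \emph{pins} $a_0^+,a_1^+,a_2^{--},a_2^{++}$, respectively, in both rings. The pin $\hat u$ of $u$ is related to $u$, and to no terminal other than $u$. No two pins are related, since terminals of kind $2$ are not adjacent.

Let $X_0$ contain $(\hat u,\hat v)$ for every cell $(u,v)\notin D$ that conflicts with some $s_2$. Then $X_0$ is conflict-free and has no conflict with $D$. Each such cell $(u,v)$ conflicts with a cell of $X_0$. In case (b) put $X_0=\emptyset$.

The cells of $D^+\cup X_0$ have both ends within three positions of a hub. So they do not conflict with the set given by Lemma~\ref{lem:rich}. Extend the union of that set and $X_0$ to a set $X$ that is maximal subject to being conflict-free and having no conflict with $D^+$. Then $X$ is rich. Conflicts depend only on blocks, so maximality gives
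\begin{equation}\label{eq:closed}
(u,v)\in X\ \Longrightarrow\ (u',v)\in X\text{ for all $u'$ in the block of $u$.}
\end{equation}

\emph{A face of $\KK$.} Let $\FF_0$ be the face of $\KK$ consisting of the functions that vanish on $\Phi$ and on $T_{ee'}$ for all rigid pairs. It is generated by surviving facets and does not contain $1$. For $g\in\FF_0$ put
\[
z_s=(c_{s_0}-\mu)/2 .
\]
Let $\pi(g)$ consist of $\mu$ and the numbers $z_s$ for the variables that are not dummies.

By (\ref{eq:valid}), a generator with $\mu=0$ is a nonnegative combination of the functions $x_e$ and $f_i$. Being a facet, it is equivalent to one of them. In case (a) none of these survives. In case (b) the generator is a multiple of some $x_e$. The rigid pair $s_0s_1$ then forces $c_{s_0}=0$ for all $s$, so $\pi(g)=0$. Also all its $\lambda_i$ vanish, because no $f_i$ survives.

Scale every other generator so that $\mu=1$. The weights in a rigid pair sum to $4$, and all weights are at least $1$, so $0\leqslant z_s\leqslant1$. The middle cells of (\ref{eq:path}) have weights $3-2z_s$ and $3-2z_{s'}$. By (\ref{eq:valid}) we get $z_s+z_{s'}\leqslant1$, with equality if the middle pair is rigid. Thus $z$ satisfies the linear constraints of $\Sigma$. We now pass to a face $\FF$ of $\FF_0$ on which the remaining conditions hold as well.

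\emph{Case (a).} Let $g$ be a generator and $s\in S$. By (\ref{eq:disj}), some tour $T$ through $s_2$ has $g(T)=0$. Hence $c_{s_2}\leqslant3$. So the equations $c_{s_2}=3\mu$, for $s\in S$, define a face $\FF$ of $\FF_0$.

If $g\in\FF$, then $T$ consists of two free paths, the cell $s_2$, and a cell $e$ of weight $1$. By Lemma~\ref{lem:ring}(i), $e$ conflicts with $s_2$. If $e\notin D$, then $e$ is paired with a cell of $X_0$, and so $c_e\geqslant3$, a contradiction. Therefore $e$ is $s_0$ or $s_1$, and $z_s\in\{0,1\}$.

\emph{Case (b).} Let $g$ be a generator with $\mu=1$, and let $i$ be the bead of a marked vertex $a$. By (\ref{eq:disj}), some tour $T$ has $g(T)=0$ and $f_i(T)\geqslant1$. Hence $\lambda_i\leqslant2$. So the equations $\lambda_i=2\mu$, for all $i$, define a face $\FF$ of $\FF_0$.

If $g\in\FF$, then $T$ consists of two free paths and two conflicting cells $(u,v),(u',v')$ of weight $1$. Both $u$ and $u'$ lie in $I_i$, since otherwise Lemma~\ref{lem:ring}(ii) would give a tour on which $g$ is negative.

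Neither cell conflicts with a cell of $X$. Otherwise, by (\ref{eq:closed}) and Lemma~\ref{lem:ring}(iii), it would be paired with a cell of $X$ and have weight at least $3$. As the two cells conflict with each other, neither lies in $X$. By the maximality of $X$, both conflict with cells of $D^+$.

It follows that each of $v,v'$ is related to $b_0$, or equals $b_0$ or $b_0^{++}$, for some $b$ with $(a,b)\in S$. Vertices of the last two forms are pairwise unrelated, whereas $v\sim v'$. So we may assume that $v\sim b_0$. Then $(u,v)$ is paired with $(a_0,b_0)$, which gives $z_{(a,b)}=1$. Thus $z$ is a solution of $\Sigma$. By assumption it is integral outside the dummy variables.

\emph{Every solution occurs.} In both cases we have shown that $\pi$ maps $\FF$ into the cone generated by $\{1\}\times P(\Sigma)$. Conversely, let $z$ be a $0/1$ solution, including values for the dummy variables. Select cells as follows.
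\begin{itemize}
\item If $z_s=0$, select $s_0$.
\item If $z_s=1$, select $s_1$ and the neighbours of $s_0$ on the paths (\ref{eq:path}).
\item For each marked $a$, with bead $i$, choose $b$ with $z_{(a,b)}=1$ and select $(p_i,b_0)$ and $(q_i,b_0^+)$.
\end{itemize}
No two selected cells of $D$ conflict, and every rigid pair contains exactly one selected cell. The cells $(p_i,b_0)$ and $(q_i,b_0^+)$ are not paired, by (L3). The only cell of $D$ that conflicts with either of them is $(a_0,b_0)$, which is not selected. Cells at different beads do not conflict, and no selected cell conflicts with $X$.

So the selected cells and $X$ extend to a set $Z$ as in Lemma~\ref{lem:facet}. Every unselected cell of $D$ is paired with a selected one, and therefore lies outside $Z$. Hence the facet $g_Z$ satisfies all the equations that define $\FF$, and its numbers $z_s$ are the given ones.

Different values of the dummy variables give $2^{m^2}$ inequivalent facets with the same image under $\pi$. One of them survives and so belongs to $\FF$. Thus $\pi$ maps $\FF$ onto the cone, and Lemma~\ref{lem:polar} completes the proof.
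\end{proof}

\section{Applications}\label{sec:app}

It remains to find hard product systems for the two cases of Lemma~\ref{lem:main}.

\subsection{Deleting the nonnegativity inequalities}

Here we need a hard system that uses a constant fraction of $V(W)\times V(W)$. We obtain one by applying Proposition~\ref{prop:pp}(a) to cosets of a linear code, as is done in \cite{PP}. To get the product structure, we take the dual of a tensor product code.

\begin{theorem}\label{thm:nonneg}
There is an $\varepsilon>0$ such that the following holds for all large $n$. If $\HH$ contains the nonnegativity inequalities and deletes at most $2^{\varepsilon n^2}$ facets, then the $\HH$-free extension complexity of $\TSP_n$ is at least $2^{\varepsilon n^2}$.
\end{theorem}
\begin{proof}
Gallager \cite{Gallager} showed that there is a $\delta>0$ with the following property. For every large multiple $k$ of $6$, some $(k/2)\times k$ matrix $A$ over $\mathbb F_2$ has three ones per column and six per row, and every nonzero vector in its kernel has weight at least $\delta k$. Let
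\[
L=\{A^\intercal Y+Y'A:\ Y\in\mathbb F_2^{(k/2)\times k},\ Y'\in\mathbb F_2^{k\times(k/2)}\}\subseteq\mathbb F_2^{k\times k}.
\]
The dual code $L^\perp$ consists of the matrices all of whose rows and columns lie in $\ker A$. It has dimension at least $k^2/4$ and minimum weight at least $\delta^2k^2$. Hence $|L|\leqslant2^{3k^2/4}$, and every coset of $L$ is $t$-wise uniform for all $t<\delta^2k^2$.

A Hamming ball of radius $k^2/32$ has fewer than $2^{k^2/4}$ points. So some coset $L'$ is at distance more than $k^2/32$ from $L$. For fixed $y'\in L'$, the function $d_H(y,y')-k^2/32$ is affine in the $0/1$ vector $y$ and nonnegative on $L$. By Propositions~\ref{prop:yan} and~\ref{prop:pp}(a), the convex hull of $L$ has extension complexity $2^{\Omega(k^2)}$.

We encode $L$ by the usual conflict graph \cite{FGLSS}. Entry $(i,j)$ of $A^\intercal Y+Y'A$ is a sum of six entries of $Y$ and $Y'$. Introduce one variable for each $(i,j)$ and each of the $64$ assignments to these six entries. Impose $z_s+z_{s'}\leqslant1$ whenever two assignments disagree on an entry.

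Let $W$ have vertex set $[k]\times[8]$. Two distinct vertices are adjacent if some row of $A$ has ones in the columns given by their first coordinates. This graph has bounded degree. Place the $64$ variables of $(i,j)$ on $(\{i\}\times[8])\times(\{j\}\times[8])$. We obtain a product system $\Sigma$ over $W$ with no marked vertex.

On $P(\Sigma)$ the variables of each $(i,j)$ sum to at most $1$. The vertices of the face where all these sums equal $1$ correspond to the pairs $(Y,Y')$. Summing, for each $(i,j)$, the variables whose assignments have odd parity maps this face onto the convex hull of $L$. So $\xc(P(\Sigma))\geqslant2^{\Omega(k^2)}$. Take $k$ as large as possible with $8\kappa k\leqslant n$, and apply Lemma~\ref{lem:main}(a).
\end{proof}

A $0/1$ polytope of dimension $d$ has $2^{O(d\log d)}$ facets \cite{Ziegler}. Hence $\xc(Q_\HH)\leqslant2^{O(n^2\log n)}$ for every $\HH$. There are at most $2^n$ subtour inequalities. There are at most $(2n+2)^n$ comb inequalities, since a comb is specified by telling each vertex its tooth, if any, and its side of the handle. This gives the following corollary, which includes the class considered in \cite{AT15}.

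\begin{corollary}
Let $\HH$ consist of the nonnegativity inequalities and any set of subtour and comb inequalities. Then $2^{\Omega(n^2)}\leqslant\xc(Q_\HH)\leqslant2^{O(n^2\log n)}$.
\end{corollary}

\subsection{Keeping the nonnegativity inequalities}

A ring has room for only $O(n)$ beads. Each of them, however, can force a choice among polynomially many alternatives.

\begin{theorem}\label{thm:local}
There is an $\varepsilon>0$ such that the following holds for all large $n$. If $\HH$ contains all upper bounds or all net inequalities, and deletes at most $2^{\varepsilon n^2}$ facets, then the $\HH$-free extension complexity of $\TSP_n$ is at least $2^{\varepsilon n\log n}$.
\end{theorem}
\begin{proof}
Let $\ell$ be a large integer, and put $d=8\ell$ and $k=2^d$. Take a graph $G$ with $k\ell$ vertices from Proposition~\ref{prop:pp}(b). Split its vertices into groups of size $\ell$, indexed by $i\in\{0,1\}^d$, and identify each group with $[\ell]$.

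For every group $i$ and every $\sigma\subseteq[\ell]$, introduce a variable $z_{i\sigma}\in[0,1]$. Impose
\begin{equation}\label{eq:con}
z_{i\sigma}+z_{j\tau}\leqslant1
\end{equation}
if $i=j$ and $\sigma\neq\tau$. Impose it also if an edge of $G$ joins the subset $\sigma$ of group $i$ to the subset $\tau$ of group $j$, even when these subsets coincide. Require that each group has some $z_{i\sigma}=1$. Then every solution is integral and chooses one subset of each group. Taking the union of the chosen subsets is a linear map from the solutions onto the stable sets of $G$.

We turn this into a product system by the standard routing in the de Bruijn graph \cite{Leighton}. This graph has vertex set $\{0,1\}^d$, and joins each string to the strings obtained by deleting its first bit and appending a bit. Let $W_1$ be this graph with a marked pendant vertex $i^*$ added at each $i$. The \emph{route} of a constraint (\ref{eq:con}) is the walk $i=r_0,r_1,\ldots,r_d=j$, where $r_t$ consists of the last $d-t$ bits of $i$ followed by the first $t$ bits of $j$. Two routes \emph{collide} if they have the same $r_t$ for some $t$.

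Given $t$ and $r_t$, there are at most $\sqrt k$ possibilities for $i$ or at most $\sqrt k$ for $j$. For fixed $(\sigma,\tau)$, each group occurs in $O(d)$ constraints. So a route collides with $O(d^2\sqrt k)$ others that have the same $(\sigma,\tau)$. By greedy colouring, the constraints split into $J=O(4^\ell d^2\sqrt k)$ batches, each with a common pair $(\sigma,\tau)$ and no collisions.

Next we define a graph $W_2$ and place the variables. For each $\sigma$, let $W_2$ contain a path $\sigma^0,\ldots,\sigma^{2J}$. Put a variable at every $(i,\sigma^t)$, and require consecutive variables along the path to sum to $1$. The variables at even $t$ then have a common value, which is our $z_{i\sigma}$. Put another variable at $(i^*,\sigma^1)$, and require it and the variable at $(i,\sigma^1)$ to sum to $1$. The marking of $i^*$ now says that some $z_{i\sigma}$ equals $1$.

For the $b$-th batch, with pair $(\sigma,\tau)$, join $\sigma^{2b}$ to $\tau^{2b}$ in $W_2$ through $d$ new vertices $y_1,\ldots,y_d$. For each constraint of the batch, put variables at $(r_1,y_1),\ldots,(r_d,y_d)$. These positions are distinct for different constraints of the batch. Starting from $(i,\sigma^{2b})$, require consecutive variables along the route to sum to $1$. Since $d$ is even, the variable at $(j,y_d)$ equals $z_{i\sigma}$. Require its sum with the variable at $(j,\tau^{2b})$ to be at most $1$. This expresses (\ref{eq:con}).

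The graph $W_2$ has $O((2^\ell+d)J)=O(d^2k^{7/8})$ vertices. So we have a product system $\Sigma$ over the disjoint union of $W_1$ and $W_2$, a graph of bounded degree with between $2k$ and $3k$ vertices. Every variable equals some $z_{i\sigma}$ or $1-z_{i\sigma}$, so all solutions are integral. Moreover $P(\Sigma)$ projects onto the stable set polytope of $G$. Hence $\xc(P(\Sigma))\geqslant2^{\Omega(k\log k)}$. Take $\ell$ as large as possible with $3\kappa k\leqslant n$, and apply Lemma~\ref{lem:main}(b).
\end{proof}

\subsubsection*{Subtour inequalities}

\begin{corollary}
Deleting only the subtour inequalities from $\TSP_n$, or only the inequalities $x_e\leqslant1$, leaves a polyhedron of extension complexity $2^{\Omega(n\log n)}$.
\end{corollary}
\begin{proof}
Both classes contain the upper bounds and have at most $2^n$ members, so Theorem~\ref{thm:local} applies.
\end{proof}

\subsubsection*{$2$-matching and comb inequalities}

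The next corollary strengthens Corollaries 1 and 2 of \cite{AT17}.

\begin{corollary}
Deleting the $2$-matching inequalities, the simple comb inequalities, or all comb inequalities from $\TSP_n$ leaves a polyhedron of extension complexity $2^{\Omega(n\log n)}$.
\end{corollary}
\begin{proof}
Each class contains the net inequalities and has $2^{O(n\log n)}$ members, so Theorem~\ref{thm:local} applies.
\end{proof}

Our bounds concern $Q_\HH$ itself, as in the definition of \cite{AT15,AT17}. If one accepts any polyhedron between $\TSP_n$ and $Q_\HH$, then size $2^{O(n)}$ always suffices. The results above therefore show that the two notions differ for the standard classes of TSP inequalities.

We do not know whether the exponent in Theorem~\ref{thm:nonneg} can be raised to $n^2\log n$. When only the subtour inequalities or only the $2$-matching inequalities are deleted, the true exponent lies between $n\log n$ and $n^2\log n$, and determining it remains open.

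\end{document}
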